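# On Member-Like Programs: A Decidable Class of Finitely Recursive Programs with Infinitely Many Odd-Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Inconsistency of finitely recursive programs is r.e.-complete. We ask whether it stays undecidable for the standard examples of the class, namely list programs, when they are combined with integrity constraints. For `append` and `remove` it does. For `member` it does not. Call a finitely recursive program *member-like* if each predicate either has only opaque data arguments, or is defined by left-linear structural recursion on one argument with at most one data parameter. Function symbols of any arity, disjunction and infinitely many odd-cycles are allowed. We prove that: (i) consistency and ground queries are decidable for member-like programs, and complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$; (ii) each consistent member-like program has a stable model that is decidable in polynomial time; (iii) the smallest unstable kernels of these programs have a computable size bound, but no multiply-recursive one. Decidability survives if data are inspected by negated unary predicates. It is lost with a second parameter, with a second recursive argument, or without finite recursiveness.

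## 1 Introduction

Function symbols let answer set programs describe lists, trees and unbounded histories, at the price of a highly undecidable semantics. Baselice, Bonatti and Criscuolo (2009) showed that the price is much lower for *finitely recursive* programs, where each ground atom depends on finitely many others. Such a program is inconsistent exactly when one of the finite programs in a *module sequence* is inconsistent. In general, however, one cannot compute how far the sequence must be explored, since inconsistency is r.e.-complete.

Their paper motivates the class in two ways. It contains the usual list programs, such as `member`, `append` and `remove`. It also admits integrity constraints over infinitely many individuals, which the *finitary* programs of Bonatti (2004) exclude because they create infinitely many odd-cycles. It is natural to ask what happens when the two are put together. *Is reasoning decidable for list programs with integrity constraints?*

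The known decidable classes do not settle this. Some bound the number of odd-cycles or require a finite relevant grounding. Others, such as FDNC programs (Šimkus and Eiter 2007), rely on unary function symbols, and so do not cover lists whose elements come from an infinite domain and are compared with each other. Baselice et al. (2009, Section 7) ask whether the regularity behind FDNC can be carried over to wider classes.

In this paper we show that the answer separates `member` from `append` and `remove`. Reasoning is decidable for all finitely recursive programs whose recursion has the form used by `member`, over arbitrary constructors and with no restriction on odd-cycles. Its exact complexity is $\mathbf F_{\omega^\omega}$. Constraints that mention `append` or `remove` make it undecidable.

The main tool is a finite certificate of consistency. We record the behaviour of a term towards a tuple of data values as a word. By Ramsey's theorem, a stable model yields a set of words that is closed under subwords and under the constructors. By Higman's lemma this set is regular. Conversely, any such set lets us build a stable model bottom-up, without backtracking.

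After the preliminaries, Section 3 defines member-like programs and Section 4 characterizes their consistency. Section 5 gives the decision procedure and the matching lower bound. Section 6 extends decidability to nested data. Section 7 shows that the restrictions are needed and discusses related work, and Section 8 concludes.

## 2 Preliminaries

A *program* is a finite set of rules $A_1\vee\dots\vee A_m\leftarrow L_1,\dots,L_n$ with $m>0$, where each $L_i$ is an atom $A$ or a negated atom $\mathtt{not}\,A$. It is *normal* if $m=1$ in every rule. The language is finite and counts towards the size $|P|$ of the program. It contains the symbols of the query, a constant, and a function symbol of positive arity, so the Herbrand universe $U$ is infinite.

A *stable model* of $P$ is a set $M$ of ground atoms that is a minimal model of the Gelfond–Lifschitz reduct $P^M$ of $\mathsf{Ground}(P)$. A *splitting set* is a set of atoms that contains all atoms of a ground rule whenever it contains one of its head atoms. Those rules form its *bottom*. The restriction of a stable model to a splitting set is a stable model of the bottom (Lifschitz and Turner 1994).

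The dependency graph has an edge from each head atom of a ground rule to every atom of that rule. A program is *finitely recursive* if each atom reaches finitely many atoms. An *unstable kernel* is a set $K\subseteq\mathsf{Ground}(P)$ that has no stable model and contains every ground rule with a head atom occurring in $K$.

**Theorem 2.1** (Baselice et al. 2009, Theorems 4.5 and 5.1). *A finitely recursive program is inconsistent iff it has a finite unstable kernel. Inconsistency of such programs is semidecidable.*

A *denial* $\bot(\bar u)\leftarrow\mathit{Body}$ abbreviates $c(\bar u)\leftarrow\mathtt{not}\,c(\bar u),\mathit{Body}$, with $c$ fresh. It discards the stable models that satisfy some instance of $\mathit{Body}$.

We write $v\sqsubseteq w$ if $v$ is a (scattered) subword of $w$. A sequence of words is *bad* if no word is a subword of a later one. Bad sequences over a finite alphabet are finite (Higman 1952).

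Let $F_{\omega^\omega}$ be the fast-growing function of index $\omega^\omega$. The class $\mathbf F_{\omega^\omega}$ consists of the problems decidable in time $F_{\omega^\omega}(h(n))$ for some multiply-recursive $h$. An elementary function of such a bound is dominated by another such bound, and $\mathbf F_{\omega^\omega}$-hard problems are not multiply recursive (Schmitz 2016).

**Theorem 2.2** (Schmitz and Schnoebelen 2011, bound (37), with Schmitz 2016, Section 4). *For every increasing primitive recursive $g$ there is a multiply-recursive $h$ with the following property. Every bad sequence $w_0,w_1,\dots$ over at most $n$ letters with $|w_i|<g^i(n)$ has total length at most $F_{\omega^\omega}(h(n))$.*

A *channel machine* has finitely many states and a channel holding a word over a finite alphabet $\Sigma$. A transition $(\sigma,!a,\sigma')$ appends $a$ to the channel. A transition $(\sigma,?a,\sigma')$ removes a prefix $a$ in the *exact* semantics, and a prefix $va$, for any $v$, in the *lossy* semantics. The reachability problem asks whether a state $\sigma_f$ can be reached from $\sigma_0$ and the empty channel.

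**Theorem 2.3.** *Reachability is r.e.-complete in the exact semantics (see Brand and Zafiropulo 1983). It is $\mathbf F_{\omega^\omega}$-complete in the lossy semantics (Chambart and Schnoebelen 2008; Schmitz 2016, Section 6).*

Lossy machines are usually allowed to lose letters at any time. Postponing each loss until a read passes over the letter does not change the reachable states.

## 3 Member-like programs

Declare each variable, and each argument position of each function and predicate symbol, to be either *structural* or *data*. The declaration is given with the program and does not affect the semantics: all variables range over $U$. In the list constructor $[X|L]$, the first position is data and the second is structural. In general we write $f(\bar x;\bar u)$, with the data arguments first.

A *data term* is a data variable or a ground term. A *pattern* is a structural variable, or a term $f(\bar x;u_1,\dots,u_r)$ where $\bar x$ are data terms and the $u_i$ are patterns. Every ground term is a pattern. *Addresses* follow structural positions only:
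$$u|_\varepsilon=u,\qquad f(\bar x;u_1,\dots,u_r)|_{i\pi}=u_i|_\pi .$$
The terms $u|_\pi$ are the *subpatterns* of $u$.

**Definition 3.1.** A rule is *structural* if:

- **(S1)** its atoms have patterns in their structural positions and data terms in their data positions;
- **(S2)** no structural variable occurs twice in one head atom;
- **(S3)** for each head atom $A$, every structural argument of every atom of the rule is a subpattern of a structural argument of $A$.

A predicate has *type* $(r,e)$ if it has $r$ structural and $e$ data positions. Predicates with $r=0$, and their atoms, are *flat*.

**Definition 3.2.** A program is *member-like* if it is finitely recursive, its rules are structural, and each predicate is flat or has type $(1,0)$ or $(1,1)$.

The class is easy to recognize.

**Proposition 3.3.** *A program with structural rules is finitely recursive iff every head atom contains all the variables of its rule.*

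*Proof.* If a variable is missing from a head atom, the instances of that atom have infinitely many outgoing edges. Otherwise, consider an edge from $A$ to $A'$. Each argument of $A'$ is a subterm of an argument of $A$, or a ground term occurring in the program. Hence the atoms reachable from $A$ take their arguments from a finite set. ∎

**Example 3.4.** We write the structural argument of a predicate first. The following program is member-like.
$$
\begin{aligned}
&\mathit{member}([X|L],X). &&\mathit{member}([X|L],Y)\leftarrow \mathit{member}(L,Y).\\
&\mathit{wait}([X|L],X). &&\mathit{wait}([X|L],Y)\leftarrow \mathit{wait}(L,Y),\mathtt{not}\,\mathit{serve}(L,Y).\\
&\mathit{eq}(X,X). &&\mathit{serve}(L,Y)\vee \mathit{defer}(L,Y)\leftarrow \mathit{wait}(L,Y).\\
&&&\bot([X,Y|L])\leftarrow \mathit{serve}(L,X),\mathit{serve}(L,Y),\mathtt{not}\,\mathit{eq}(X,Y).\\
&&&\bot([X|L],Y)\leftarrow \mathit{defer}([X|L],Y),\mathit{defer}(L,Y).
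\end{aligned}
$$
Read a list as a history of requests from an infinite set of clients. The stable models describe the policies that serve at most one client at a time and defer nobody twice in a row. The program is not finitary. Its first denial shows how a constraint can relate several data values to one list, by packing them into its head.

Until the end of Section 5, $P$ is a member-like program. The letters $p$ and $q$ range over its predicates of types $(1,0)$ and $(1,1)$, respectively. We use the following notation.

- $N$ is the finite set of ground terms that occur in $P$ as a data argument of an atom or of a subpattern. The elements of $V=U\setminus N$ are *anonymous*.
- $d$ bounds the length of the addresses in the structural arguments of $P$.
- $e\ge1$ bounds the arity of the flat predicates.
- For $t\in U$, $\mathit{top}(t)$ is the set of data arguments of the terms $t|_\pi$ with $|\pi|\le d$. Its size is at most a number $\kappa$ that is elementary in $|P|$.

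Stability can be checked on finite sets of atoms, which we call *blocks*. Let $S$ be finite with $N\subseteq S\subseteq U$. The block $B_S$ consists of the flat atoms with arguments in $S$. If $\mathit{top}(t)\subseteq S$, the block $B_{t,S}$ consists of the atoms $p(t)$ and $q(t,y)$ with $y\in S$.

Let $R(B)$ be the set of ground rules with a head atom in $B$. Proposition 3.3 and (S3) give two facts.

- **(B1)** Every atom of $R(B_S)$ is in $B_S$.
- **(B2)** Every atom of $R(B_{t,S})$ is in $B_S$, or has the form $p(t|_\pi)$ or $q(t|_\pi,y)$ with $|\pi|\le d$ and $y\in S$.

An interpretation $I$ is *stable at* $B$ if it satisfies $R(B)$ and there is no nonempty $Z\subseteq I\cap B$ such that $I\setminus Z$ satisfies $R(B)^I$. The next lemma is a local form of the splitting theorem.

**Lemma 3.5.** *A stable model of $P$ is stable at every block. Conversely, if $M$ is stable at each block of a family that covers the Herbrand base, then $M$ is a stable model of $P$.*

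*Proof.* Let $M$ be a stable model and $Z\subseteq M\cap B$. The rules of $P^M$ with no head atom in $B$ remain true in $M\setminus Z$. So if $M\setminus Z$ satisfies $R(B)^M$, it is a model of $P^M$, and $Z=\emptyset$.

For the converse, $M$ satisfies every ground rule, so it is a model of $P^M$. Suppose that $M\setminus Z$ is also a model, with $\emptyset\ne Z\subseteq M$. If $Z$ contains a flat atom, choose one. Otherwise choose an atom of $Z$ whose structural argument has least size. Let $B$ be a block of the family that contains the chosen atom. By (B1) or (B2), every atom of $Z$ occurring in $R(B)$ lies in $B$. Hence $M\setminus(Z\cap B)$ satisfies $R(B)^M$, a contradiction. ∎

## 4 Regular certificates of consistency

The rules treat all anonymous values alike. The stable models need not do so: a program can, for instance, require a linear order on the data. We shall see that a linear order is the only asymmetry needed.

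Order $V$ by length and then lexicographically. Throughout, $\bar y$ denotes a tuple $y_1<\dots<y_n$ of anonymous values, identified with the set of its entries. Two flat atoms are *similar* if an increasing bijection between their anonymous arguments turns one into the other. There are finitely many similarity classes.

**Definition 4.1.** A *frame* is a union $\rho$ of similarity classes that is stable at every block $B_S$ with $|S\setminus N|=e$. An interpretation *agrees with $\rho$ on $\bar y$* if it coincides with $\rho$ on $B_{N\cup\bar y}$.

Increasing bijections carry these blocks and their rules to one another, and they preserve $\rho$. It therefore suffices to test one block, and the frames can be listed in elementary time.

We now describe the remaining atoms by words. Let $\Pi$ be the set of all sequences of length at most $d$ over $\{1,\dots,r_{\max}\}$, where $r_{\max}$ is the largest number of structural positions of a function symbol. In the table below, $\pi\in\Pi$, and $j$ ranges from $1$ to the largest number of data positions of a function symbol. The conditions refer to an interpretation $I$, and count as false when $t$ lacks the address or argument in question.

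| Feature | Kind | Holds of | Condition |
|---|---|---|---|
| $(\pi,q)$ | local | $(t,y)$ | $q(t\vert_\pi,y)\in I$ |
| $(\pi,j)$ | local | $(t,y)$ | $y$ is the $j$-th data argument of $t\vert_\pi$ |
| $(\pi,p)$ | global | $t$ | $p(t\vert_\pi)\in I$ |
| $(\pi,f)$ | global | $t$ | $f$ is the main symbol of $t\vert_\pi$ |
| $(\pi,\varphi,c)$, $c\in N$ | global | $t$ | the local feature $(\pi,\varphi)$ holds of $(t,c)$ |

Let $\gamma_I(t)$ be the set of global features that hold of $t$, and $\lambda_I(t,y)$ the set of local features that hold of $(t,y)$. Regard the sets of global features as the letters of an alphabet $\Gamma$, and the sets of local features as the letters of a disjoint alphabet $\Lambda$. From now on a *word* is an element of $\Gamma\Lambda^*$, so subwords retain the global letter. The *width* of a word is its number of local letters.

**Definition 4.2.** The *profile* of $t$ at $\bar y$ is the word
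$$\mathit{prof}_I(t,\bar y)=\gamma_I(t)\,\lambda_I(t,y_1)\cdots\lambda_I(t,y_n).$$

**Lemma 4.3.** *For each frame $\rho$ one can compute in elementary time a set $E_\rho$ of words of width at most $\kappa+1$ with the following property. Let $|\bar y|\le\kappa+1$, let $S=N\cup\bar y$, and let $I$ agree with $\rho$ on $\bar y$. Then for every $t$,*
$$\mathit{prof}_I(t,\bar y)\in E_\rho\iff \mathit{top}(t)\subseteq S\text{ and }I\text{ is not stable at }B_{t,S}.$$

*Proof.* For each address of $t$ in $\Pi$, the profile gives the symbol there, and tells which element of $S$, if any, fills each of its data positions. Here $y_i$ is known only through its index $i$. In particular, the profile determines whether $\mathit{top}(t)\subseteq S$. Suppose that this inclusion holds.

By (S2), matching a head atom of $P$ against $p(t)$ or $q(t,y)$, with $y\in S$, never compares two structural subterms. It only tests those symbols, and equalities between elements of $S$. A successful match determines the whole ground rule. By (B2), the atoms of that rule can be named by addresses and elements of $S$, and their truth values can be read from the profile and $\rho$. The atoms of the block are the non-flat ones with address $\varepsilon$.

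Stability at the block can thus be tested from the profile alone, by trying every $Z$. Run this test on all words of width at most $\kappa+1$. Its answer on words that are not profiles is immaterial. ∎

Next we relate the profile of a term to the profiles of its structural arguments. A *step* of width $n$ consists of:

- a function symbol $f$, with $k$ data and $r$ structural positions;
- a tuple $\bar x\in(N\sqcup\{1,\dots,n\})^k$;
- *inputs* $w_1,\dots,w_r$, which are words of width $n$.

A word $w$ of width $n$ is an *outcome* of the step if the following hold.

- **(O1)** A letter of $w$ contains a feature with address $i\pi$ iff $i\le r$ and the corresponding letter of $w_i$ contains the same feature with address $\pi$.
- **(O2)** The global letter of $w$ contains $(\varepsilon,f')$ iff $f'=f$. It contains $(\varepsilon,j,c)$ iff $j\le k$ and $x_j=c$. The $\ell$-th local letter contains $(\varepsilon,j)$ iff $j\le k$ and $x_j=\ell$.

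Only the truth values of predicates at address $\varepsilon$ are left free. Both conditions apply letter by letter.

**Definition 4.4.** A set $D$ of words is *closed* if it is closed under subwords, and every step whose inputs are all in $D$ has an outcome in $D$. A *certificate* for $P$ is a frame $\rho$ together with a closed set $D$ disjoint from $E_\rho$.

By Higman's lemma, a closed set is defined by finitely many forbidden subwords. So it is a regular language, and a certificate is a finite object.

**Theorem 4.5.** *Every consistent member-like program has a certificate.*

*Proof.* Let $M$ be a stable model. For $n=1,\dots,e$, colour each $n$-tuple $\bar y$ by the set $M\cap B_{N\cup\bar y}$, with $y_i$ renamed to $i$. Ramsey's theorem gives an infinite $H_0\subseteq V$ that is homogeneous for all these colourings. Similar atoms over $N\cup H_0$ then have the same truth value in $M$. Let $\rho$ be the union of the similarity classes whose atoms over $N\cup H_0$ are true. Then $M$ agrees with $\rho$ on every $\bar y\subseteq H_0$, and $\rho$ is a frame by Lemma 3.5 and (B1).

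Put $D_0=\{\gamma_M(t):t\in U\}$. For $n=1,2,\dots$ in turn, colour each $n$-tuple $\bar y\subseteq H_{n-1}$ by the set of *all* profiles at $\bar y$:
$$\{\mathit{prof}_M(t,\bar y):t\in U\}.$$
There are finitely many colours. Choose an infinite homogeneous set $H_n\subseteq H_{n-1}$, and let $D_n$ be its colour. We show that $\rho$ and $D=\bigcup_nD_n$ form a certificate.

Fix $n$ and an $n$-tuple $\bar y\subseteq H_n$. Every $w\in D_n$ is the profile of some term $t$ at this tuple. A subword of $w$ of width $m$ is the profile of $t$ at an $m$-tuple from $H_n\subseteq H_m$, so it lies in $D_m$. Also $w\notin E_\rho$, by Lemmas 3.5 and 4.3.

Finally, take a step of width $n$ with inputs in $D$. The inputs are the profiles of some terms $t_1,\dots,t_r$ at the same tuple $\bar y$. Obtain $\bar x'$ from $\bar x$ by replacing each index $\ell$ with $y_\ell$. The profile of $f(\bar x';t_1,\dots,t_r)$ at $\bar y$ is an outcome of the step, and it belongs to $D_n$. ∎

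**Theorem 4.6.** *If a member-like program has a certificate, then it has a stable model $M$ such that "$A\in M$" is decidable in time polynomial in the size of the atom $A$.*

*Proof.* Let $(\rho,D)$ be a certificate. Choose $b\ge1$ bounding the widths of the minimal words outside $D$. A word is then in $D$ iff all its subwords of width at most $b$ are.

Let $Y=\{y_1<\dots<y_m\}\subseteq V$. It divides $V\setminus Y$ into $m+1$ *gaps*, possibly empty, numbered $0,\dots,m$. For a word $s=\gamma\,\mu_0\lambda_1\mu_1\cdots\lambda_m\mu_m$ and a number $a$, put
$$s[a]=\gamma\,\mu_0^a\,\lambda_1\,\mu_1^a\cdots\lambda_m\,\mu_m^a .$$
Call $s$ a *sketch over $Y$* if $s[b]\in D$. In that case $s[a]\in D$ for every $a$, because each subword of $s[a]$ of width at most $b$ is a subword of $s[b]$.

The sketch *assigns* $\lambda_i$ to $y_i$, and $\mu_i$ to every value in gap $i$. It can be refined to a sketch over any finite $Y'\supseteq Y$ that makes the same assignment: if gap $i$ contains $h$ new values, replace $\mu_i$ by $\mu_i^{2h+1}$.

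Let $Y_t$ be the set of anonymous data arguments of all subpatterns of $t$. We define a sketch $s_t$ over $Y_t$ by induction on $t=f(\bar x;t_1,\dots,t_r)$.

1. Refine each $s_{t_i}$ to a sketch $s_i$ over $Y_t$, and put $a=b|\Lambda|$.
2. Form the step that has one position for each element of $Y_t$ and $a$ positions for each gap. Its symbol is $f$ and its inputs are the words $s_i[a]$. Its tuple is $\bar x$, with each anonymous value replaced by its position.
3. Let $w$ be the lexicographically least outcome of this step in $D$. It exists because $D$ is closed.
4. Take the global letter and the letters for $Y_t$ from $w$. For each gap, take the least letter that occurs at least $b$ times among its $a$ positions in $w$.

The resulting word $s_t$ satisfies $s_t[b]\sqsubseteq w$, so it is a sketch. Let $M$ consist of $\rho$ and of the following atoms:

- $p(t)$, if $(\varepsilon,p)$ is in the global letter of $s_t$;
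- $q(t,c)$ with $c\in N$, if $(\varepsilon,q,c)$ is in that letter;
- $q(t,y)$ with $y\in V$, if $(\varepsilon,q)$ is in the letter that $s_t$ assigns to $y$.

*Claim.* The global letter of $s_t$ is $\gamma_M(t)$, and $s_t$ assigns $\lambda_M(t,y)$ to each $y\in V$.

We use induction on $t$. The letter assigned to $y$ was taken from some position of $w$. At that position, each input $s_i[a]$ carries the letter that $s_{t_i}$ assigns to $y$. Moreover, that position is the $j$-th entry of the tuple of the step iff $x_j=y$. So (O1) and the induction hypothesis give the correct features at nonempty addresses. Condition (O2) gives the correct features $(\varepsilon,j)$, and the definition of $M$ gives the remaining ones. The global letter is treated in the same way. This proves the claim.

It follows that $\mathit{prof}_M(t,\bar y)\sqsubseteq s_t[\,|\bar y|\,]$. Hence every profile of $M$ is in $D$, and none is in $E_\rho$. By Lemma 4.3, $M$ is stable at $B_{t,S}$ whenever $S=N\cup\mathit{top}(t)\cup\{y\}$ with $y\in U$. It is also stable at the flat blocks of Definition 4.1. These blocks cover the Herbrand base, so $M$ is a stable model by Lemma 3.5.

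As for the running time, $D$ is accepted by a fixed finite automaton. The outcomes of a step are given by a set of permitted letters at each position, so dynamic programming finds the least accepted outcome in polynomial time. Computing $s_t$ takes one step of width $O(|t|)$ for each address of $t$. Flat atoms are decided by their similarity class. ∎

## 5 Reasoning with member-like programs

For a finite set $E$ of words, let $D(E)$ be the set of words with no subword in $E$, and let $\|E\|$ be the total length of $E$. By Theorems 4.5 and 4.6, $P$ is consistent iff $D(E_\rho)$ contains a closed set for some frame $\rho$.

A *defect* of $E$ is a step that has all its inputs in $D(E)$ and no outcome in $D(E)$. Thus $D(E)$ is closed iff $E$ has no defect.

**Lemma 5.1.** *In time elementary in $|P|+\|E\|$ one can decide whether $E$ has a defect, and find one if it does.*

*Proof.* Encode a step as a string. The first symbol holds $f$, the entries of $\bar x$ that lie in $N$, and the global letters of the inputs. The $\ell$-th further symbol holds the $\ell$-th local letters of the inputs and the set $\{j:x_j=\ell\}$.

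Since $D(E)$ is regular, so is the set of codes of steps with inputs in $D(E)$. Since (O1) and (O2) apply letter by letter, a finite automaton can guess an outcome and check that it is in $D(E)$. The defects are therefore the difference of two regular languages, whose automata can be built in elementary time. ∎

The union of two closed sets need not be closed, because a constructor may take one input from each. The following algorithm therefore branches.

> **Algorithm** SEARCH$(E)$
> 1. If $E$ has no defect, return TRUE.
> 2. Find a defect, and let $w_1,\dots,w_r$ be its inputs.
> 3. For $i=1,\dots,r$: if SEARCH$(E\cup\{w_i\})$, return TRUE.
> 4. Return FALSE.

**Theorem 5.2.** *For member-like programs, consistency, and credulous and skeptical entailment of ground formulas, are decidable and belong to $\mathbf F_{\omega^\omega}$.*

*Proof.* Each word added by SEARCH belongs to the current set $D(E)$. So the words added along a branch of the recursion form a bad sequence. By Higman's lemma and König's lemma, the recursion tree is finite.

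If the algorithm returns TRUE, it has found a closed subset of $D(E)$. Conversely, let $D\subseteq D(E)$ be closed, and suppose that line 2 is reached. Some input $w_i$ of the defect is outside $D$, since otherwise the defect would have an outcome in $D$. As $D$ is closed under subwords, $D\subseteq D(E\cup\{w_i\})$. By induction on the recursion tree, the algorithm returns TRUE. Hence $P$ is consistent iff SEARCH$(E_\rho)$ returns TRUE for some frame $\rho$.

By Lemma 5.1, a recursive call increases $|P|+\|E\|$ from $\nu$ to less than $g(\nu)$, for a fixed increasing elementary function $g$. The initial value and the size of the alphabet are elementary in $|P|$. By Theorem 2.2, the words on a branch have total length at most $F_{\omega^\omega}(h(|P|))$, for a fixed multiply-recursive $h$. The total running time is elementary in this bound and in $|P|$.

A ground formula $G$ is a credulous consequence iff some stable model realizes a truth assignment to the atoms of $G$ that satisfies $G$. An assignment is enforced by ground denials $\bot(\bar u)\leftarrow A$ and $\bot(\bar u)\leftarrow\mathtt{not}\,A$, where $\bar u$ are the arguments of $A$. These keep the program member-like, so exponentially many consistency tests suffice. Finally, $G$ is a skeptical consequence iff $\neg G$ is not a credulous one. ∎

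The bound is attained already on lists.

**Theorem 5.3.** *The three problems of Theorem 5.2 are $\mathbf F_{\omega^\omega}$-hard. This holds for normal member-like programs whose predicates have arity at most two and whose only function symbols are constants and the list constructor.*

*Proof.* Given a channel machine $\mathcal C$, we build a program $P_{\mathcal C}$. Its first part uses flat predicates to guess a strict linear order $\mathit{lt}$ on $U$:
$$
\begin{aligned}
&\mathit{eq}(X,X).\qquad \mathit{lt}(X,Y)\leftarrow\mathtt{not}\,\mathit{ge}(X,Y).\qquad \mathit{ge}(X,Y)\leftarrow\mathtt{not}\,\mathit{lt}(X,Y).\\
&\bot([X])\leftarrow \mathit{lt}(X,X).\\
&\bot([X,Y])\leftarrow \mathit{ge}(X,Y),\mathit{ge}(Y,X),\mathtt{not}\,\mathit{eq}(X,Y).\\
&\bot([X,Y,Z])\leftarrow \mathit{lt}(X,Y),\mathit{lt}(Y,Z),\mathit{ge}(X,Z).
\end{aligned}
$$
A list records a run, latest transition first, and data values serve as the cells of the channel. Add
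$$\mathit{at}_{\sigma_0}([\,]).\qquad \mathit{free}([\,],Y).\qquad \bot(L)\leftarrow \mathit{at}_{\sigma_f}(L).$$
Treat each transition $\delta$ as a constant, and let $u$ abbreviate $[\delta,X|L]$. For $\delta=(\sigma,!a,\sigma')$ and all $a'\in\Sigma$, add
$$
\begin{aligned}
&\mathit{at}_{\sigma'}(u)\leftarrow \mathit{at}_\sigma(L),\mathit{free}(L,X). && \mathit{in}_a(u,X).\\
&\mathit{in}_{a'}(u,Y)\leftarrow \mathit{in}_{a'}(L,Y). && \mathit{free}(u,Y)\leftarrow \mathit{lt}(X,Y).
\end{aligned}
$$
For $\delta=(\sigma,?a,\sigma')$ and all $a'\in\Sigma$, add
$$
\begin{aligned}
&\mathit{at}_{\sigma'}(u)\leftarrow \mathit{at}_\sigma(L),\mathit{in}_a(L,X). && (*)\\
&\mathit{in}_{a'}(u,Y)\leftarrow \mathit{in}_{a'}(L,Y),\mathit{lt}(X,Y).\\
&\mathit{free}(u,Y)\leftarrow \mathit{free}(L,Y).
\end{aligned}
$$
The program is member-like by Proposition 3.3.

Fix any order $\mathit{lt}$. The rules for $\mathit{at}$, $\mathit{in}$ and $\mathit{free}$ are Horn; consider their least model. Call $y$ a *cell* of $t$ with letter $a$ if $\mathit{in}_a(t,y)$ holds. If $\mathit{at}_\sigma(t)$ holds, then:

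1. $t$ has finitely many cells, each with a single letter;
2. every cell is below every $y$ with $\mathit{free}(t,y)$;
3. the letters of the cells, in increasing order, spell a word $w$ such that the configuration $(\sigma,w)$ is reachable in the lossy semantics.

This follows by induction on $t$. A write adds a cell above all others. A read removes a cell with the required letter, together with all cells below it.

Conversely, take a lossy run with $m$ writes, and an increasing chain $x_1,\dots,x_m$ in $U$. Use $x_i$ for the $i$-th write and for the read, if any, that consumes its letter. This gives a list $t$ such that $\mathit{at}_\sigma(t)$ holds for the last state $\sigma$ of the run.

So, whatever the order, the last denial is violated iff $\sigma_f$ is reachable. Hence $P_{\mathcal C}$ is inconsistent iff $\sigma_f$ is reachable, and Theorem 2.3 applies. For queries, note that a program is consistent iff it credulously entails a tautology, and inconsistent iff it skeptically entails a contradiction. ∎

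An inconsistent element of a module sequence is an unstable kernel. The next corollary therefore shows how large the modules may have to become before an inconsistency appears, whichever enumeration induces the sequence. Let $k(n)$ be the least number such that every inconsistent member-like program of size at most $n$ has an unstable kernel with at most $k(n)$ symbols.

**Corollary 5.4.** *The function $k$ is computable, but no multiply-recursive function bounds it.*

*Proof.* A head atom determines its instance of a rule. So one can check in elementary time whether a finite set of ground rules is an unstable kernel.

Up to renaming, there are finitely many programs of size at most $n$. Theorem 5.2 selects the inconsistent ones, and by Theorem 2.1 an exhaustive search finds a smallest kernel of each. Thus $k$ is computable. A multiply-recursive bound on $k$ would turn that search into a multiply-recursive consistency test, contradicting Theorem 5.3. ∎

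## 6 Decidability with nested data

So far the program cannot look inside data values. For lists of numerals or lists of lists, one also wants rules such as
$$\mathit{alleven}([X|L])\leftarrow\mathtt{not}\,\mathit{odd}(X),\ \mathit{alleven}(L),$$
where $\mathit{odd}$ is itself defined by structural recursion.

**Definition 6.1.** A *nested* program is obtained from a member-like program by adding *tests* $\mathtt{not}\,p(X)$ to rule bodies, where $p$ has type $(1,0)$ and $X$ is a data variable of the rule.

To test that $p(X)$ is true, one can write $\mathtt{not}\,p'(X)$ and add $p'(L)\leftarrow\mathtt{not}\,p(L)$. Nested programs are finitely recursive, by the argument of Proposition 3.3. The new difficulty is that the stable model now determines which kinds of data values exist, and how many there are of each.

**Theorem 6.2.** *For nested programs, consistency, and credulous and skeptical entailment of ground formulas, are decidable.*

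*Proof.* Queries reduce to consistency as before, and inconsistency is semidecidable by Theorem 2.1. We show that consistency is semidecidable too.

A *colour* is a set of predicates of $P$ of type $(1,0)$. The colour of a term in an interpretation is the set of those that hold of it. A *guess* consists of:

- a finite set $N'\supseteq N$ of ground terms that is closed under subterms;
- a colour $\chi(c)$ for each $c\in N'$;
- a nonempty set $C$ of colours.

Given a guess, put $\Delta=N'\sqcup(C\times\mathbb N)$. Colour $\Delta$ by $\chi$ on $N'$, and by the first component on pairs. Let $T$ be the set of terms built with elements of $\Delta$ in data positions and terms of $T$ in structural positions. Each $c\in N'$ has a copy $c^\circ\in T$, since its data arguments lie in $N'$.

Obtain $P_\Delta$ by instantiating data variables over $\Delta$ and structural variables over $T$, and then evaluating the tests by the colours of $\Delta$. That is, delete the rules with a false test, and delete the remaining tests. The guess *succeeds* if $P_\Delta$ has a stable model in which each $c^\circ$ has colour $\chi(c)$ and every other term of $T$ has a colour in $C$.

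*Claim 1: success is decidable.* Call the elements of $N'\sqcup C$ *tags*. Replace each function and predicate symbol by one copy for each assignment of tags to its data positions, and delete the positions tagged in $N'$. Replace each rule by one copy for each assignment of tags to its data variables, and evaluate its tests. A ground data argument is its own tag.

The result is a member-like program. Its universe is infinite because $C\neq\emptyset$. Identifying its data values with $\mathbb N$ shows that its ground instantiation is isomorphic to $P_\Delta$. The conditions on colours are expressed by facts marking the terms $c^\circ$ and by denials of type $(1,0)$. So Theorem 5.2 applies.

*Claim 2: if $P$ is consistent, some guess succeeds.* Let $M$ be a stable model. Let $C$ be the set of colours that infinitely many terms have in $M$. Let $N'$ be the closure under subterms of $N$ and of the finitely many terms with a colour outside $C$. Let $\chi$ give the colours in $M$.

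There is a colour-preserving bijection $U\to\Delta$ that fixes $N'$. Applied in data positions, it induces a bijection $U\to T$. Evaluating the tests according to $M$ does not change the reduct $P^M$. So these bijections carry $M$ to a stable model of $P_\Delta$ with the required colours.

*Claim 3: if some guess succeeds, $P$ is consistent.* Let $M'$ witness the success, and fix an injection $\iota:U\to\mathbb N$. Define $\alpha:U\to T$ and $\beta:U\to\Delta$ by simultaneous induction on terms:
$$
\alpha(f(\bar x;\bar t))=f(\beta(\bar x);\alpha(\bar t)),\qquad
\beta(t)=\begin{cases}t&\text{if }t\in N',\\ (\text{colour of }\alpha(t)\text{ in }M',\ \iota(t))&\text{otherwise.}\end{cases}
$$
By induction, $\alpha(t)=c^\circ$ iff $t=c$. So the colour in the second case is in $C$, and $\beta$ is well defined. Both maps are injective, and $\beta(t)$ always has the colour that $\alpha(t)$ has in $M'$.

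Map ground atoms by applying $\alpha$ to structural arguments and $\beta$ to data arguments. Let $M$ be the preimage of $M'$. Since each head atom contains all the variables of its rule, the image of the Herbrand base is a splitting set of $P_\Delta$. Its bottom is the image of $\mathsf{Ground}(P)$ with the tests evaluated according to $M$. By the splitting theorem, $M$ is a minimal model of $P^M$.

By the three claims, enumerating the guesses semidecides consistency. ∎

This proof gives no complexity bound for nested programs.

## 7 Undecidable extensions and other decidable fragments

Without (S1), every predicate could be declared flat, and all finitely recursive programs would be member-like. The other conditions of Definition 3.2 are needed as well.

**Theorem 7.1.** *Inconsistency of normal programs is r.e.-hard if Definition 3.2 is relaxed in any one of the following ways:*

1. *finite recursiveness is dropped;*
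2. *predicates of type $(1,2)$ are allowed;*
3. *(S3) is dropped;*
4. *(S2) is dropped;*
5. *predicates of type $(2,0)$ are allowed;*
6. *the standard program for `append`, or the one for `remove` (deletion of one occurrence), may be added, together with finitely recursive denials that use it.*

*Proof.* (1) Add to $P_{\mathcal C}$ the rules $\mathit{skip}(L,X)\leftarrow \mathit{in}_a(L,Y),\mathit{lt}(Y,X)$ for $a\in\Sigma$, and add $\mathtt{not}\,\mathit{skip}(L,X)$ to the body of each rule $(*)$. For a fixed order, the rules that simulate the machine are stratified. A read must now take the lowest cell, so the program simulates the exact semantics.

(2) Keep the modified rules $(*)$, but define $\mathit{skip}$ as follows, with $u=[\delta,X|L]$:
$$
\begin{aligned}
\text{for all }\delta:\quad&\mathit{btw}(u,Y,Z)\leftarrow \mathit{btw}(L,Y,Z).\\
\text{for writes:}\quad&\mathit{btw}(u,Y,Z)\leftarrow \mathit{lt}(Y,X),\mathit{lt}(X,Z).\\
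&\mathit{skip}(u,Y)\leftarrow \mathit{skip}(L,Y).\qquad \mathit{skip}(u,Y)\leftarrow \mathit{lt}(X,Y).\\
\text{for reads:}\quad&\mathit{skip}(u,Y)\leftarrow \mathit{btw}(L,X,Y).
\end{aligned}
$$
The atom $\mathit{btw}(t,y,z)$ says that some written value lies strictly between $y$ and $z$. In a run, the cells left after reading $x$ are exactly the values written so far that lie above $x$. So on lists that record runs, $\mathit{skip}$ has the same meaning as in (1). This program is finitely recursive.

(3) In the program of (2), replace each atom $\mathit{btw}(v,Y,Z)$ by $\mathit{btw}'([Y,Z|v])$. This only renames ground atoms.

(4) Simulate a two-counter machine (Minsky 1967) on terms $c(I,J,H)$, where $I,J$ are numerals, $H$ is the history, and all positions are structural. Start with $\mathit{at}_{\sigma_0}(c(0,0,0))$. An increment, a decrement and a zero test on the first counter become
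$$
\begin{aligned}
\mathit{at}_{\sigma'}(c(s(I),J,c(I,J,H)))&\leftarrow \mathit{at}_\sigma(c(I,J,H)).\\
\mathit{at}_{\sigma'}(c(I,J,c(s(I),J,H)))&\leftarrow \mathit{at}_\sigma(c(s(I),J,H)).\\
\mathit{at}_{\sigma'}(c(0,J,c(0,J,H)))&\leftarrow \mathit{at}_\sigma(c(0,J,H)).
\end{aligned}
$$
Treat the second counter likewise, and add a denial for the halting state. The program is inconsistent iff the machine halts.

(5) Represent the channel of $\mathcal C$ as a list of constants. Guess each predicate $\mathit{cf}_\sigma$ by the rules $\mathit{cf}_\sigma(L)\leftarrow\mathtt{not}\,\mathit{cf}'_\sigma(L)$ and $\mathit{cf}'_\sigma(L)\leftarrow\mathtt{not}\,\mathit{cf}_\sigma(L)$. Define
$$\mathit{snoc}_a([\,],[a]).\qquad \mathit{snoc}_a([X|L],[X|K])\leftarrow \mathit{snoc}_a(L,K).$$
Add the denials
$$
\begin{aligned}
&\bot([\,])\leftarrow\mathtt{not}\,\mathit{cf}_{\sigma_0}([\,]).\qquad \bot(L)\leftarrow \mathit{cf}_{\sigma_f}(L).\\
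&\bot([a|L])\leftarrow \mathit{cf}_\sigma([a|L]),\mathtt{not}\,\mathit{cf}_{\sigma'}(L). &&\text{for }(\sigma,?a,\sigma')\\
&\bot(L,K)\leftarrow \mathit{cf}_\sigma(L),\mathit{snoc}_a(L,K),\mathtt{not}\,\mathit{cf}_{\sigma'}(K). &&\text{for }(\sigma,!a,\sigma')
\end{aligned}
$$
Every stable model contains all configurations reachable in the exact semantics. If these avoid $\sigma_f$, then guessing exactly them gives a stable model. So the program is inconsistent iff $\sigma_f$ is reachable.

(6) In the last denial, replace $\mathit{snoc}_a(L,K)$ by $\mathit{append}(L,[a],K)$. Alternatively, let $\mathit{remove}(X,K,L)$ say that $L$ results from $K$ by deleting one occurrence of $X$. Define the member-like predicate $\mathit{last}$ by $\mathit{last}([X],X)$ and $\mathit{last}([X|L],Y)\leftarrow \mathit{last}(L,Y)$. With a new constant $\#$, replace $\mathit{snoc}_a(L,K)$ by
$$\mathit{remove}(\#,K_1,L),\ \mathit{last}(K_1,\#),\ \mathit{remove}(a,K_2,K_1),\ \mathit{last}(K_2,a),\ \mathit{remove}(\#,K_2,K),$$
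and add $K_1,K_2$ to the head. If $L$ is a word over $\Sigma$, this conjunction holds exactly for $K_1=L\#$, $K_2=L\#a$ and $K=La$. ∎

Baselice et al. (2009, Section 7) informally describe a *regular* module sequence as one whose slices eventually repeat up to isomorphism. Repetition alone does not give decidability. In the programs of case (2), each strongly connected component of the dependency graph has at most two atoms. An enumeration that lists lower components first therefore induces slices of bounded size, which fall into finitely many isomorphism types. The regularity that does suffice here is that of the language of profiles, and Theorem 4.6 is the corresponding way of extending a finite description to a whole model.

The earlier decidable classes follow two approaches. Finitary programs (Bonatti 2004), their subclass FP2 (Baselice and Bonatti 2010), finitely ground programs (Calimeri et al. 2008) and stratified finitely recursive programs (Alviano et al. 2010) reduce a query to a finite ground program obtained by following dependencies or derivations. They can define `append`, but they do not admit arbitrary constraints over all lists. FDNC and bidirectional programs (Šimkus and Eiter 2007; Eiter and Šimkus 2009) do admit constraints over infinitely many terms, but these terms form finitely branching trees. Member-like programs combine such constraints with constructors of any arity and an infinite data domain. They do not subsume the earlier classes; bidirectional programs, for example, need not be finitely recursive.

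Several ingredients of our proofs come from elsewhere.

- The passage to order-invariant relations goes back to Ramsey (1930).
- Without data positions, closed sets are essentially the closed subhypergraphs used for set constraints by Aiken et al. (1993).
- Without branching, SEARCH is a backward search over a well-quasi-order, as in Abdulla et al. (2000).
- The boundary between one and two data parameters is known from alternating register automata on words and trees (Demri and Lazić 2009; Jurdziński and Lazić 2011; Figueira and Segoufin 2017), and from programs with arrays (Lazić et al. 2005).
- Ordered data are known to produce hyper-Ackermannian complexity for one-register automata (Figueira et al. 2010; Schmitz and Schnoebelen 2011, Section 6). Our encoding of channels follows the same idea.

The emptiness and reachability problems in these works ask for a single word, tree or run. A stable model must instead label all terms at once, giving a shared subterm the same label in every context, and it may have to break the symmetry of the data. Theorems 4.5 and 4.6 and the branching in SEARCH address this difference. On lists, consistency can also be viewed as a safety game. Related games on first-order structures are studied by Seidl et al. (2020), who show that they are undecidable in general even for monadic predicates.

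## 8 Conclusions

In general, finite recursiveness only makes inconsistency semidecidable. For left-linear structural recursion on one argument with one data parameter, it makes consistency and ground queries decidable, with no condition on odd-cycles (Theorem 5.2), and it cannot be omitted (Theorem 7.1). Of the three list programs mentioned by Baselice et al., `member` is the only one that can be combined with constraints in this way.

The two possible answers to the consistency problem behave very differently. An inconsistency may require an unstable kernel whose size exceeds every multiply-recursive bound (Corollary 5.4). A consistent member-like program always has a stable model that can be evaluated in polynomial time (Theorems 4.5 and 4.6).

Two questions remain open. One is the exact complexity of nested programs. The other is whether (S2) can be weakened to allow equality tests between sibling subterms, a case that the proof of Theorem 7.1 does not cover.
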